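# Limits of Offline Iteration Bounds for Sub-Optimal Moving Horizon Estimation in Feedback Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A moving horizon estimator that is warm-started with its previous, unshifted solution and stopped after $K$ solver iterations can be certified in closed loop by a small-gain argument. We ask how far the certified $K$ can be lowered. Consider a linear plant with convex constraints, a quadratic detectability certificate, and a controller with linear gain $\gamma\ge1$ from estimation error to state. For every horizon $M$, the loop is input-to-state stable once the solver returns feasible points and reduces its error by a factor of order $\gamma\sqrt M$. A scalar example with a specially chosen solver shows that this order is necessary. Our main result is that analyzing the individual loop cannot always do better. Every algorithm that computes a stabilizing iteration number must return at least our bound minus a constant, depending only on $M$, on some loops where one iteration suffices and the bound is arbitrarily large. These loops have a fixed dimension for each $M$, a linear controller, only sign constraints, and a projected gradient solver with condition number three.

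## I. Introduction

Moving horizon estimation (MHE) fits a constrained model trajectory to the latest $M$ measurements [2]. In a feedback loop, the fit must be ready within one sampling period. The designer therefore needs to know in advance how many solver iterations keep the loop stable.

One line of work avoids this question by adding an auxiliary observer, which gives stability for any number of iterations [4]–[6]. Yang, Manzie, and Pu [1] use no observer. They reuse the previous solution as the initial point and adapt the small-gain analysis of sub-optimal model predictive control (MPC) [7]. This gives an offline iteration number for input-to-state stability (ISS), equal to 652 in their four-state case study. Their argument builds on [3] and needs $6\eta^M<1$, where $\eta$ is the discount factor. A recent small-gain analysis of exactly solved nonlinear MHE and MPC needs $4\eta^M<1$ [8].

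Other work limits what stability tests can achieve. Starting from Hooper's theorem [9], stability was shown to be undecidable for saturated linear systems [10], for neural network controllers [11], and recently for exactly solved linear MPC [12]. A related reduction appears in [13]. In robust control, hardness of approximation has been used to show that tractable tests must be conservative [14].

These results do not settle the question for the scheme of [1]. There the exactly solved loop is known to be stable, and the smallest stabilizing $K$ lies in a known finite range. One could hope to approximate it with a better Lyapunov function or a larger semidefinite program.

In this paper, we first sharpen the bound of [1] and then show that this hope fails.

- Theorem 1 gives a bound $\bar K$ that needs no horizon condition and no Lipschitz constant of the controller or the solution map. It also replaces the factor $M$ in [1] by $\sqrt M$, which Theorem 4 shows to be optimal over the admissible solvers.
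- Theorem 2, the main result, shows that every offline rule returns at least $\bar K-c$ on some projected gradient loops that are ISS for all $K\ge1$. Here $\bar K$ is arbitrarily large and $c$ depends only on $M$.
- Theorem 3 gives the lower bound $\bar K-O(\log\bar K)$ for polynomial-time rules and fixed $M$, unless $\mathrm P=\mathrm{NP}$. Its loops have growing dimension, but their undisturbed state reaches zero within $11M$ steps.

The main difficulty is to make one loop perform the same exact computation for every $K$ up to nearly $\bar K$. We achieve this by letting the solver's lag push an estimate onto a constraint boundary. There the estimation error equals minus the true state, whatever the value of $K$.

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, $\|x\|_P^2=x^\top Px$, and $\|\mathbf v_{[a,b]}\|=\max_{a\le t\le b}\|v_t\|$. The operations $\min$, $\max$, and $[v]_+=\max\{v,0\}$ act entrywise on vectors, and $\mathbf 1$ is the vector of ones. The classes $\mathcal K$ and $\mathcal{KL}$ are the usual comparison functions.

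## II. Controller and Estimator Formulation

### A. Plant and State Feedback

The plant is
$$x_{t+1}=Ax_t+Bu_t+w^1_t,\qquad y_t=Cx_t+w^2_t,\tag{1}$$
with $x_t\in\mathcal X$, $u_t\in\mathcal U$, $y_t\in\mathcal Y$, and $w_t=(w^1_t,w^2_t)\in\mathcal W$. The input is $u_t=\pi(\hat x_t)$, where $\pi:\mathcal X\to\mathcal U$. The estimation error is $e_t=\hat x_t-x_t$.

**Assumption 1.** The four sets are closed, convex, and contain the origin. Also, $Cx+w^2\in\mathcal Y$ for all $x\in\mathcal X$ and $w\in\mathcal W$.

**Assumption 2.** There are $P,Q,R\succ0$ and $\eta\in(0,1)$ such that, for all vectors $x$ and $w$,
$$\|Ax+w^1\|_P^2\le\eta\|x\|_P^2+\|w\|_Q^2+\|Cx+w^2\|_R^2.\tag{2}$$

**Assumption 3.** There are $\beta\in\mathcal{KL}$, $\gamma_w\in\mathcal K$, and $\gamma>0$ such that, for all $x_0,\hat x_t\in\mathcal X$ and $w_t\in\mathcal W$, the state stays in $\mathcal X$ and
$$\|x_t\|\le\beta(\|x_0\|,t)+\gamma\|\mathbf e_{[0,t-1]}\|+\gamma_w(\|\mathbf w_{[0,t-1]}\|).$$

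Inequality (2) is the matrix inequality assumed in [1]. The small-gain conditions of [1] also force a linear bound on the gain from $e$ to $x$.

### B. Sub-Optimal MHE

Fix $M\ge1$ and let $M_t=\min\{t,M\}$. At time $t$, the decision vector, data, and weight are
$$\begin{aligned}
z&=(\hat x_{t-M_t|t},\ \hat w_{t-M_t|t},\ \hat y_{t-M_t|t},\ \dots,\ \hat w_{t-1|t},\ \hat y_{t-1|t}),\\
\tilde z_t&=(\hat x_{t-M_t},\ 0,\ y_{t-M_t},\ \dots,\ 0,\ y_{t-1}),\\
H_t&=\operatorname{blkdiag}(2\eta^{M_t}P,\ 2\eta^{M_t-1}Q,\ \eta^{M_t-1}R,\ \dots,\ 2Q,\ R).
\end{aligned}$$
Let $\mathcal F_t$ be the set of $z$ that describe a trajectory of (1) under the applied inputs and satisfy all constraints up to time $t$. Let $z_t^*$ minimize $\|z-\tilde z_t\|_{H_t}^2$ over $\mathcal F_t$.

The scheme starts from $z_0^K=z_0^*=\hat x_0\in\mathcal X$ and $u_0=\pi(\hat x_0)$. For $t\ge1$ it performs three steps.

1. Set $z_t^0=z^K_{t-1}$, padded with zeros if $t\le M$.
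2. Apply $K\ge1$ iterations of a solver $\Phi$ to obtain $z_t^K$.
3. Let $\hat x_t$ be the final state of the trajectory described by $z_t^K$, and apply $\pi(\hat x_t)$.

This is the scheme of [1], with the prior $\hat x_{t-M_t}$ used in its proofs.

**Assumption 4.** We have $z_t^K\in\mathcal F_t$ and $\epsilon_t:=\|z_t^K-z_t^*\|\le\phi(K)\|z_t^0-z_t^*\|$.

The loop is *ISS* if there are $\bar\beta\in\mathcal{KL}$ and $\bar\gamma\in\mathcal K$ such that all trajectories satisfy
$$\|x_t\|+\|e_t\|\le\bar\beta(\|x_0\|+\|e_0\|,t)+\bar\gamma(\|\mathbf w_{[0,t-1]}\|).$$
It *diverges* if $x_t$ is unbounded for some initial condition with $w\equiv0$.

## III. Offline Bounds on the Iteration Number

We first derive a sufficient iteration number. We then embed ReLU networks in the closed loop and obtain the lower bounds. Propositions 1 and 2 are proved in the Appendix.

### A. A Sharper Small-Gain Bound

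Let $\underline\lambda$ and $\bar\lambda$ be the extreme eigenvalues of $\operatorname{blkdiag}(P,Q,R)$. Define
$$\kappa=\bar\lambda/\underline\lambda,\qquad \nu=\sqrt{1+M\|C\|^2},\qquad E_t=\|e_t\|_P/\sqrt{\underline\lambda}\ \ge\|e_t\|.$$
The next lemma combines the dissipation argument of [3] with the optimality condition for a convex problem.

**Lemma 1.** Under Assumptions 1–4, there is a constant $c$ such that, for $t\ge1$,
$$E_t\le\eta^{M_t/2}E_{t-M_t}+\sqrt\kappa\,\epsilon_t+c\|\mathbf w_{[0,t-1]}\|,\tag{3}$$
$$\|z_t^*\|\le E_{t-M_t}+\nu\|\mathbf x_{[t-M_t,t-1]}\|+c\|\mathbf w_{[0,t-1]}\|.\tag{4}$$

*Proof.* Let $z^\circ\in\mathcal F_t$ describe the true trajectory. Put $d=z_t^*-z^\circ$ and $r=\tilde z_t-z^\circ$. Let $G$ be $H_t$ with all factors 2 removed, and let $G'=H_t-G\succeq0$. The output entries of $r$ vanish, so $H_tr=2G'r$. Optimality gives $d^\top H_t(d-r)\le0$, and hence
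$$d^\top H_td\le2d^\top G'r\le d^\top G'd+r^\top G'r.$$
Therefore
$$\|d\|_G^2\le\eta^{M_t}\|e_{t-M_t}\|_P^2+\sum_{j=1}^{M_t}\eta^{j-1}\|w_{t-j}\|_Q^2.\tag{5}$$
Iterating (2) along the difference of the estimated and true trajectories gives
$$\|e_t\|_P\le\|z_t^K-z^\circ\|_G\le\|d\|_G+\sqrt{\bar\lambda}\,\epsilon_t.$$
With (5), this proves (3). For (4), combine (5) with $G\succeq\eta^{M_t}\underline\lambda I$ and $\|z^\circ\|\le\nu\|\mathbf x_{[t-M_t,t-1]}\|+c\|\mathbf w_{[0,t-1]}\|$. ∎

**Theorem 1.** Under Assumptions 1–4, for any $M\ge1$, the loop is ISS whenever
$$\phi(K)\,\Gamma<1,\qquad \Gamma:=1+\frac{2\sqrt\kappa\,\bigl(1+\gamma\sqrt{1+M\|C\|^2}\bigr)}{1-\eta^{M/2}}.\tag{6}$$

*Proof.* Write $\phi=\phi(K)$ and $d_0=\|x_0\|+\|e_0\|$. By causality, we may work with $\bar w=\sup_t\|w_t\|$. The warm start gives
$$\epsilon_t\le\phi\,(\epsilon_{t-1}+\|z^*_{t-1}\|+\|z_t^*\|).\tag{7}$$
By (6), we can choose $g_1>\sqrt\kappa/(1-\eta^{M/2})$ and $g_2>\gamma g_1$ such that
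$$\rho:=\max\{\phi(1+2g_1+2\nu g_2),\ \eta^{M/2}+\sqrt\kappa/g_1,\ \gamma g_1/g_2\}<1.$$
Let $V_t=\max\{\epsilon_t,E_t/g_1,\|x_t\|/g_2\}$. Use (3), (4), (7), and Assumption 3 from time $s$. For some $\sigma\in\mathcal K$ and all $t\ge s+M+1$, they give
$$V_t\le\rho\max_{s\le i<t}V_i+\beta(g_2V_s,t-s)/g_2+\sigma(\bar w).\tag{8}$$
The same inequalities bound $V_0,\dots,V_M$ by class-$\mathcal K$ functions of $d_0$ and $\bar w$. Then (8) with $s=0$ gives $\sup_tV_t\le\alpha(d_0)+\alpha(\bar w)$ for some $\alpha\in\mathcal K$.

If $\bar w\ge d_0$, this is already an ISS bound. Otherwise $V_t\le\bar V:=2\alpha(d_0)$ for all $t$. Iterating (8) over intervals of any length $T\ge M+1$ yields
$$V_t\le\rho^{\lfloor t/T\rfloor}\bar V+\frac{\beta(g_2\bar V,T)/g_2+\sigma(\bar w)}{1-\rho}.$$
The choice $T=M+1+\lfloor\sqrt t\rfloor$ gives the ISS estimate. ∎

**Remark 1.** Besides $6\eta^M<1$, the analysis in [1] requires at least
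$$\phi(K)\,\gamma L_\Phi\bigl(1+M(\|C\|+L_\pi)\bigr)<1.$$
Here $L_\Phi$ and $L_\pi$ are Lipschitz constants of the solution map and the controller. Neither appears in (6). The disturbance gain in Theorem 1 may still depend on $M$.

### B. Embedding a Network in the Closed Loop

Call a loop *basic* if it satisfies Assumptions 1–3 with rational data and has the following form.

- The controller is linear: $\pi(x)=Fx$.
- Every constraint set is a product of copies of $\mathbb R$, $\mathbb R_+$, and $\{0\}$.
- Every $H_t$ is diagonal, with entries in $[1/2,3/2]$.
- The solver is the projected gradient method
$$\Phi(z)=\Pi_{\mathcal F_t}\bigl(z-H_t(z-\tilde z_t)\bigr),\tag{9}$$
where $\Pi$ is the Euclidean projection.

Since $\|I-H_t\|\le1/2$, Assumption 4 holds with $\phi(K)=2^{-K}$. By Theorem 1, a basic loop is ISS for all $K\ge\bar K:=\lfloor\log_2\Gamma\rfloor+1$.

A *network* of depth $D\ge1$ is a map $N:\mathbb R^n\to\mathbb R^n_+$ of the form
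$$N(c)=[W_D[\cdots[W_1c]_+\cdots]_+]_+,$$
with rational matrices $W_j$. We use two properties of networks.

- $N$ is *extinguishing* if, for all $r_0\ge0$ and all real sequences $(p_i)$, the recursion $r_{i+1}=N(\min\{r_i,p_i\mathbf 1\})$ has first entry zero for all large $i$.
- $N$ is *doubling* if $N(c)_1=0$ whenever $c_1\le0$, and some orbit $r_{i+1}=N(r_i)$ in $\mathbb R^n_+$ satisfies $(r_i)_1=\|r_i\|_\infty=2^i$ for all $i$.

**Proposition 1.** Let $M,k\ge1$, let $N$ be a network, and let $\Omega\ge\max\{\sqrt n,\|W_1\|,\dots,\|W_D\|\}$ be an integer. There is an explicit basic loop with horizon $M$ and
$$k<\bar K\le k+c_0D(M+\log_2\Omega),$$
where $c_0$ is an absolute constant, such that the following hold.

(a) If $N$ is doubling, the loop diverges for every $K\le k$.

(b) If $N$ is extinguishing, the loop is ISS for every $K\ge1$.

(c) If $N\equiv0$ and $w\equiv0$, then $x_t=0$ for all $t\ge(D+6)M$, for every $K$ and every initial condition.

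The state dimension depends only on $M$ and the sizes of the $W_j$. The entries of the $W_j$ appear only in $A$.

### C. A Fixed Network That Encodes Any Machine

A deterministic one-tape Turing machine is *immortal* if it runs forever from some state and some bi-infinite tape. Otherwise it is *mortal*. Hooper [9] proved that no algorithm decides whether a given machine is immortal.

The reduction in [10] produces systems that grow with the machine. To lose only a constant number of iterations, we need a fixed size and bounded weights. The network must also tolerate arbitrary clipping levels $p_i$.

**Proposition 2.** There is a family of networks $N_\theta:\mathbb R^8\to\mathbb R^8_+$, indexed by rational $\theta\in[0,1]^2$, with fixed depth, fixed widths, and weights that are fixed rational affine functions of $\theta$. From any machine one can compute $\theta$ such that $N_\theta$ is extinguishing if the machine is mortal, and doubling if it is immortal.

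### D. Limits of Offline Rules

An *offline rule* is an algorithm that receives the data of a basic loop, including $\gamma$, always halts, and returns some $K\ge1$ for which the loop is ISS. Returning $\bar K$ is one such rule. Any terminating sufficient test for ISS gives another: return the first $K<\bar K$ that passes the test, or $\bar K$ if none does.

**Theorem 2.** For each $M\ge1$ there are constants $n_x$ and $c$ with the following property. For every $k\ge1$ there is a family of basic loops with horizon $M$, state dimension $n_x$, and $k<\bar K\le k+c$. Its members differ only in two rational parameters in $A$, and:

(i) No algorithm distinguishes the members that are ISS for all $K\ge1$ from those that diverge for all $K\le k$.

(ii) Every offline rule returns more than $\bar K-c$ on infinitely many members that are ISS for all $K\ge1$.

*Proof.* Apply Proposition 1 to $N_\theta$. The depth, the widths, and $\Omega$ can be chosen independently of $\theta$ and $k$, which gives $n_x$ and $c$. By Proposition 2, mortal machines yield members of the first kind in (i), and immortal machines yield members of the second kind. Hooper's theorem proves (i).

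For (ii), fix a rule. Let $\Theta$ be the set of parameters for which the loop is ISS for all $K\ge1$ but the rule returns more than $k$. On a member of the second kind, the rule must return more than $k$, and $\theta\notin\Theta$. Hence a machine is mortal exactly when its parameter lies in $\Theta$ or the rule returns at most $k$. If $\Theta$ were finite, this would decide mortality. So $\Theta$ is infinite, and $k\ge\bar K-c$ completes the proof. ∎

The stable loops in Theorem 2 may have very long transients. For efficient rules, the obstruction persists when the state is deadbeat.

**Theorem 3.** Fix $M\ge1$ and suppose $\mathrm P\ne\mathrm{NP}$. There is a constant $c$ such that every polynomial-time offline rule returns more than $\bar K-c\log_2\bar K$ on a sequence of basic loops with horizon $M$ and $\bar K\to\infty$. For every $K\ge1$, each of these loops is ISS and satisfies $x_t=0$ for all $t\ge11M$ when $w\equiv0$.

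*Proof.* Take a 3-CNF formula of length $k\ge2$. The network input is $(h,\omega)$, with one entry $\omega_i$ per variable. For a literal $l$ of variable $i$, set $\lambda_l=2\omega_i-h$ if $l$ is positive and $\lambda_l=h-2\omega_i$ otherwise. Define
$$\mu=\Bigl[h-\sum_{\text{clauses }\mathcal C}\Bigl[h-\sum_{l\in\mathcal C}[\lambda_l]_+\Bigr]_+\Bigr]_+,\qquad N(h,\omega)=2\bigl(\mu,\ \min\{[\omega]_+,\mu\mathbf 1\}\bigr).$$
Three layers compute $\mu$ and two more compute the minimum. Thus $D=5$, and $\Omega$ is polynomial in $k$. The loop of Proposition 1 can be written down in polynomial time and has $k<\bar K\le k+c\log_2k$.

If a zero-one vector $v$ satisfies the formula, then $N(h,hv)=2(h,hv)$ for $h>0$. Since also $\mu\le[h]_+$, the network is doubling. The rule must therefore return more than $k$.

Suppose the formula is unsatisfiable. The assignment that makes variable $i$ true when $2\omega_i>h$ violates some clause. All literals of that clause have $\lambda_l\le0$, so $\mu=0$. Hence $N\equiv0$, and parts (b) and (c) apply.

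If the rule returned at most $k$ on all but finitely many unsatisfiable formulas, it would decide 3-SAT in polynomial time. So it returns more than $k\ge\bar K-c\log_2\bar K$ on infinitely many of them. ∎

**Remark 2.** Every loop in Theorems 2 and 3 is ISS when the MHE problem is solved exactly, by Theorem 1 with $\phi=0$. Without the sign constraints, each loop would be linear. The hardness comes from combining constraints with early termination.

## IV. Case Study with a Scalar Plant

The constants in Theorems 2 and 3 depend on $M$. We now show that (6) also has the correct dependence on $M$ over the solvers allowed by Assumption 4.

Consider the unconstrained plant $x_{t+1}=u_t+w_t^1$, $y_t=x_t+w_t^2$. Take $P=R=1$, $Q=I_2$, $\eta=1/4$, and
$$\pi(x)=-gx,\qquad g=\gamma/(1+\gamma).$$
Assumptions 1–3 hold with gain $\gamma$.

**Theorem 4.** Let $M\ge2$, $\gamma\ge1$, and $q\in(0,1)$. With any solver that satisfies Assumption 4 with $\phi(K)=q^K$, this loop is ISS if $q^K\gamma\sqrt{M-1}\le1/9$. There is an affine solver with the same $\phi$ for which the loop diverges whenever $q^K\le1/2$ and $q^K\gamma\sqrt{M-1}\ge3$.

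*Proof.* Put $L=M-1$ and $\phi=q^K$. The first claim follows from Theorem 1, because
$$\Gamma\le1+\tfrac83\bigl(1+\gamma\sqrt{M+1}\bigr)<9\gamma\sqrt L.$$

For the second claim, define a unit vector $v$. Its entry at $\hat w^1_{t-1|t}$ is $1/\sqrt3$. Its entries at $\hat w^2_{t-j|t}$ and $\hat y_{t-j|t}$ are both $(-1)^{j+1}/\sqrt{3L}$, for $j=1,\dots,L$. All other entries are zero. Let $\Phi(z)=z_t^*$ for $t<M$, and let
$$\Phi(z)=z_t^*+q\,vv^\top(z-z_t^*)\qquad\text{for }t\ge M.$$
Moving along $v$ preserves feasibility, so Assumption 4 holds.

Take $w\equiv0$ and $\hat x_0=x_0=1$, and put $X_t=(-1)^tx_t$. Then
$$X_{t+1}=g\bigl(X_t+(-1)^te_t\bigr).$$
We have $e_t=0$ for $t<M$, and the zero padding gives $e_M=-\phi x_{M-1}/(3\sqrt L)$. Hence $X_0,\dots,X_{M+1}>0$.

Since $A=0$, the prior does not affect $z_t^*$ on the support of $v$, where $z_t^*$ agrees with the true trajectory. Also $z_t^K=z_t^*+\sqrt3\,e_tv$ for $t\ge M$. For $t>M$, this gives
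$$e_t=\phi e_{t-1}+\frac{\phi}{3\sqrt L}\sum_{j=1}^L(-1)^{j+1}(x_{t-1-j}-x_{t-j}).$$
Eliminating $e$, we obtain
$$X_{t+1}=(g-\phi)X_t+g\phi X_{t-1}+\frac{g\phi}{3\sqrt L}\sum_{j=1}^L(X_{t-j}+X_{t-1-j}).$$
All coefficients are nonnegative, because $g\ge1/2\ge\phi$. Their sum exceeds one by $(1-g)(\tfrac23\phi\gamma\sqrt L-1-\phi)>0$. Thus $X_t$ grows exponentially. ∎

For $q=1/2$, the worst-case iteration number for this plant is therefore $\log_2\gamma+\tfrac12\log_2M+O(1)$.

## V. Conclusion

Under Assumptions 1–4, a solver accuracy of order $1/(\gamma\sqrt M)$ stabilizes the scheme of [1] for $\gamma\ge1$, with a constant determined by $P,Q,R,\eta$, and $C$. This order is optimal over the admissible solvers. For projected gradient and a fixed horizon, no terminating analysis can guarantee to save more than a constant number of iterations, even on loops that need only one.

The lower bounds are worst-case statements about the unshifted warm start. Theorems 2 and 3 use unbounded sign constraints, a discount with $\eta^M\ge4/5$, and the uncondensed iteration (9). We leave open whether they extend to condensed solvers with bounded symmetric disturbance sets.

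## VI. Appendix

### Proof of Proposition 1

**Step 1: The loop.** Consider a vector $\mathsf x=(m,\ell,o,s^0,b^0,\dots,s^D,b^D)$. Here $\ell\in\mathbb R$ and $m,o,s^0,b^0\in\mathbb R^n$, while $s^j$ and $b^j$ have one entry per row of $W_j$. Let $\mathcal X_0$ be the cone on which $m$, $o$, and all $b^j$ are nonnegative.

Put $\delta=4^{-M}/\Omega$. For $u=(u^m,u^\ell)\in\mathcal U=\mathbb R_+^{n+1}$, define $\mathsf x^+=A_0\mathsf x+B_0u$ by
$$\begin{aligned}
&m^+=u^m,\qquad \ell^+=u^\ell,\qquad o^+=\delta b^D,\\
&(b^0)^+=\delta m,\qquad (b^j)^+=0\quad(j\ge1),\\
&(s^0)^+=\delta\ell\mathbf 1,\qquad (s^1)^+=-\delta W_1b^0,\qquad (s^j)^+=\delta W_jb^{j-1}\quad(j\ge2).
\end{aligned}\tag{10}$$
Let $C_0\mathsf x=(s^j-b^j)_{j=0}^D$. Then $\|A_0\|\le4^{-M}$, $A_0^3=0$, and $\|C_0\|=\sqrt2$.

The plant state consists of $M$ such vectors, $x=(x^{(0)},\dots,x^{(M-1)})\in\mathcal X=\mathcal X_0^M$. We call $x^{(0)}$ the *head*. Define $A$, $B$, and $C$ by
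$$(x^{(i)})^+=\tfrac14x^{(i+1)}\ \ (i<M-1),\qquad (x^{(M-1)})^+=4^{M-1}(A_0x^{(0)}+B_0u),\qquad Cx=C_0x^{(0)}.$$
Thus $\|A\|\le1/4$ and $A^{3M}=0$. The process disturbance ranges over $\{0\}^{M-1}\times\mathcal X_0$. The output and measurement noise are unconstrained. The cone $\mathcal X$ is invariant under all admissible inputs and disturbances.

The controller reads the component $\hat o_t$ of the head of $\hat x_t$:
$$r_t=\delta^{-1}(4/\delta)^D\hat o_t,\qquad a_t=(r_t)_1,\qquad u_t=\delta^{-1}(r_t,\ 4\Lambda a_t),\qquad\Lambda=2^{k+1}.$$

Let $S$ be the identity matrix, except for an entry $1/2$ at the coordinate $\ell$ of the head. Set
$$\eta=1-\tfrac1{5M},\qquad P=\tfrac12\eta^{-M}S,\qquad Q=\operatorname{blkdiag}\bigl(\tfrac34I,\tfrac12\eta^{1-M}I\bigr),\qquad R=\eta^{1-M}I.$$

**Step 2: The assumptions.** Since $\eta^M\ge4/5$, the diagonal entries of every $H_t$ lie in $[1/2,3/2]$. Assumption 2 follows from
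$$\|Ax+w^1\|_P^2\le\tfrac12\eta^{-M}\bigl(\tfrac6{16}\|x\|^2+\tfrac65\|w^1\|^2\bigr)\le\eta\|x\|_P^2+\tfrac34\|w^1\|^2.$$

Feedback adds only the edges $o\to m$ and $o\to\ell$ to the dependency graph of (10). The graph remains acyclic, so $A+BF$ is nilpotent. No path leads from an input to $o$, so $(A+BF)^jB=A^jB$. The gain from $e$ to $x$ is therefore at most
$$\tfrac43\|B\|\|F\|\le\gamma:=2^k(4/\delta)^{D+3}.$$
This proves Assumption 3. Finally, $\kappa\le5$ and $\eta^{M/2}\le e^{-1/10}$, so $\gamma\le\Gamma\le2^7\gamma\sqrt M$. The stated bounds on $\bar K$ follow.

**Step 3: The solver.** By invariance, the state constraints after the first state of the window are redundant. Inputs and process disturbances take $M$ steps to reach the head, so those inside the window do not affect its outputs. Hence $\mathcal F_t$ is a polyhedral cone that depends only on $M_t$.

This cone is a product. Each scalar output links one pair $(s,b)$, one noise entry, and one output entry. Every remaining coordinate is a factor by itself. Since $H_t$ is diagonal, (9) acts separately on the factors. In particular, the entries $\hat w^1$ start at zero and remain zero for all data.

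Now let $w\equiv0$ and $\phi=2^{-K}$. Write $\mathsf x_t$ and $\hat{\mathsf x}_t$ for the heads of $x_t$ and $\hat x_t$. Write $\check{\mathsf x}_t$ for the head of the first component of $z^K_{t+M}$, which is the later estimate of $\mathsf x_t$. Then
$$\mathsf x_{t+M}=A_0\mathsf x_t+B_0u_t,\qquad \hat{\mathsf x}_{t+M}=A_0\check{\mathsf x}_t+B_0u_t.\tag{11}$$

In the problem at time $t+M$, the head coordinate $\ell$ has weight $1/2$, so
$$\check\ell_t=\phi\check\ell_{t-1}+(1-\phi)\hat\ell_t\qquad(t\ge1).\tag{12}$$
The other head coordinates, the oldest measurement noise, and the oldest output have weight one. On their factors, every iteration returns the projection of the data. In particular, $\check m_t=\hat m_t$.

For a scalar pair $(s,b)$ in the head, the projection minimizes
$$(\check s-\hat s)^2+(\check b-\hat b)^2+v^2+\bigl(\check s-\check b+v-(s-b)\bigr)^2$$
over $\check s,v\in\mathbb R$ and $\check b\ge0$. Eliminating $\check s$ and $v$ leaves $(\check b-\hat b)^2+\tfrac13\bigl(\check b-b-(\hat s-s)\bigr)^2$. Therefore
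$$\hat b=b\quad\Longrightarrow\quad\check b=\bigl[b+\tfrac14(\hat s-s)\bigr]_+.\tag{13}$$

**Step 4: Reduced dynamics.** Put $\zeta_t=\delta\check\ell_{t+M}/4$ and $p_t=\Lambda a_t-\zeta_t$. We follow the input $u_t$ through (10)–(13).

- At time $t+M$, we have $\check m=\hat m=m=r_t/\delta$ and $\hat\ell=\ell=4\Lambda a_t/\delta$.
- At time $t+2M$, we have $\hat b^0=b^0=r_t$ and $\hat s^0-s^0=-4p_t\mathbf 1$. Thus $b^0-\check b^0=\min\{r_t,p_t\mathbf 1\}=:c_t$.
- At time $t+(j+2)M$, with $j\ge1$, we have $\hat b^j=b^j=0$. By induction, $\check b^j$ is $(\delta/4)^j$ times the output of layer $j$ on the input $c_t$.
- At time $t+\Delta$, where $\Delta=(D+3)M$, we have $\hat o=\delta(\delta/4)^DN(c_t)$.

Consequently, for all $t\ge0$,
$$\begin{aligned}
r_{t+\Delta}&=N(\min\{r_t,p_t\mathbf 1\}),\\
\zeta_t&=\phi\zeta_{t-1}+(1-\phi)\Lambda a_t,\qquad p_t=\phi(\Lambda a_t-\zeta_{t-1}).
\end{aligned}\tag{14}$$
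The iteration number affects only the clipping level $p_t$.

If $N\equiv0$, then $u_t=0$ for $t\ge\Delta$. Together with $A^{3M}=0$, this proves (c).

**Step 5: Divergence.** Let $(\bar r_i)$ be a doubling orbit and let $K\le k$. Take $x_0=0$. Let $\hat x_0$ vanish except for the head component $\hat o_0$, chosen so that $r_0=\bar r_0$.

Factors with zero data and zero initial point stay zero. Hence, in the head, $m$, $\ell$, and their estimates vanish at indices below $M$. By (11), $s^j$, $b^j$, and their estimates vanish at indices below $(j+2)M$. Thus $\zeta_{-1}=0$ and $r_t=0$ for $0<t<\Delta$. The first condition in the definition of doubling then gives $a_t=0$ whenever $\Delta$ does not divide $t$.

Suppose $r_{j\Delta}=\bar r_j$ for $j\le i$, and let $t=i\Delta$. All earlier values of $a$ are at most $a_t/2$, so (14) gives $\zeta_{t-1}\le\Lambda a_t/2$. Therefore
$$p_t\ge2^{k-K}a_t\ge\|r_t\|_\infty.$$
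No clipping occurs, and $r_{t+\Delta}=\bar r_{i+1}$. By induction, $m_{i\Delta+M}=\bar r_i/\delta$ is unbounded. This proves (a).

**Step 6: Stability.** Let $N$ be extinguishing and fix $K\ge1$. For $t\ge M$, collect $x_t$, $z_t^K$, and the stored estimates and outputs in a vector $\xi_t$. Then $\xi_{t+1}=\Psi(\xi_t,w_t)$. This map preserves the closed cone $\Xi$ on which the state and stored estimates lie in $\mathcal X$, $z\in\mathcal F_M$, and $\hat w^1=0$. It is composed of linear maps and projections onto a convex cone, so it is globally Lipschitz and positively homogeneous.

Start anywhere in $\Xi$, with $w\equiv0$. The derivation of (14) uses no measurement taken before time $t$, so (14) holds from the starting time onward. Apply the extinguishing property to each residue class modulo $\Delta$. It gives $a_t=0$ for all large $t$, and hence $\zeta_t,p_t\to0$. Since $r_t\ge0$, we have $\|c_t\|_\infty\le|p_t|$. Thus $r_t\to0$, and $u_t,x_t,y_t\to0$ follow.

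It remains to treat the other solver variables. We have $\|\hat x_t\|\le\frac14\|z_t^K\|+o(1)$ and $\|H_t\tilde z_t\|\le\|\hat x_{t-M}\|+o(1)$. Since $0\in\mathcal F_t$, also $\|\Phi(z)\|\le\frac12\|z\|+\|H_t\tilde z_t\|$. Therefore
$$\|z_t^K\|\le\phi\|z^K_{t-1}\|+\tfrac12(1-\phi)\|z^K_{t-M}\|+o(1).$$
The two coefficients sum to less than one, so $\xi_t\to0$.

Every unit vector of $\Xi$ thus reaches norm below $1/2$. By continuity and compactness, it does so within a uniformly bounded time. Homogeneity then gives uniform exponential decay, so some fixed number $T$ of undisturbed steps at least halves the norm on all of $\Xi$. The Lipschitz property yields a constant $c$ with
$$\|\xi_{t+T}\|\le\tfrac12\|\xi_t\|+c\|\mathbf w_{[t,t+T-1]}\|.$$
The first $M$ steps are also Lipschitz and preserve the origin. The loop is therefore ISS, which proves (b). ∎

### Proof of Proposition 2

We store stacks as real numbers in the standard way [10], [15], [16]. A fixed interpreter keeps the network size constant, and an extra coordinate detects clipping.

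**Step 1: Stack programs.** A *program* has finitely many lines, numbered from zero, and acts on two infinite binary stacks. Each line does one of the following:

- pushes a bit on one stack and jumps to a line $j$;
- pops one stack and jumps to $j_0$ or $j_1$, according to the bit;
- halts.

To translate a Turing machine, store its two half-tapes in the stacks. Represent letters by blocks of a fixed length, with every block denoting some letter. Each machine step becomes a loop-free piece of program. An infinite run from any line reaches the start of such a piece and then follows the machine. Hence the machine is immortal exactly when the program has an infinite run from some line and some stack contents.

**Step 2: A fixed interpreter.** Write the three kinds of line as
$$\#\ \mathsf{push}_{i,b}\ \mathsf{inc}^j\ \mathsf{go},\qquad \#\ \mathsf{pop}_i\ \mathsf{inc}^{j_0}\ \mathsf{go}\ \mathsf{inc}^{j_1}\ \mathsf{go},\qquad \#\ \mathsf{halt}.$$
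The *text* is the concatenation of the lines, of length $L$, followed by infinitely many symbols $\mathsf{end}$. Its alphabet has eleven symbols.

The interpreter has the two data stacks, a binary counter stack, a text stack, and three modes. Each step pops one text symbol. The symbol $\mathsf{end}$ always stops the interpreter. Otherwise it acts as follows.

- In *run* mode, $\mathsf{push}$ and $\mathsf{pop}$ act on the data, and a popped 1 switches to skip mode. The symbol $\mathsf{inc}$ pushes 1 on the counter. The symbol $\mathsf{go}$ *reloads* the text stack with the whole text and switches to seek mode. The symbols $\#$ and $\mathsf{halt}$ stop the interpreter.
- In *skip* mode, $\mathsf{go}$ switches to run mode, and other symbols are ignored.
- In *seek* mode, only $\#$ has an effect. If the top counter bit is 1, it is popped. Otherwise the mode switches to run.

After any reload, the interpreter either stops or begins a line with 0 on top of the counter. From then on it follows the program, with at most $L$ steps between reloads. So any infinite run that contains a reload implies immortality.

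Conversely, suppose the program runs forever from line $j$. Then the interpreter runs forever from seek mode, with the same data, the whole text, and the counter $1^j000\cdots$.

**Step 3: A continuous piecewise affine map.** Number the symbols of each alphabet, and the modes, from zero. Encode a stack $\sigma_1\sigma_2\cdots$ as $\sum_i(3\sigma_i+1)33^{-i}$. A stack with top symbol $\sigma$ has its code in
$$I_\sigma=\tfrac1{33}[3\sigma+1,\,3\sigma+2]\ \subset\ J_\sigma=\tfrac1{33}\bigl[3\sigma+\tfrac12,\,3\sigma+\tfrac52\bigr]\ \subset(0,1).$$
The intervals $J_\sigma$ are at least $1/33$ apart. Popping $\sigma$ is the map $s\mapsto33s-3\sigma-1$, and pushing $\sigma$ is its inverse. Encode mode $\sigma$ by the left endpoint of $I_\sigma$.

Let $\theta_1$ be the code of the text, which is rational, and let $\theta_2=1/(2L)$. Add a *timer* that is reset to zero at a reload and otherwise increases by $\theta_2$. The four stacks, the mode, and the timer form a vector $v\in\mathbb R^6$.

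Call a tuple $\boldsymbol\sigma$ of four top symbols and a mode *live* if the interpreter does not stop on it. For a live tuple, the step is a fixed rational affine map $f_{\boldsymbol\sigma}(v,\theta)$. Define
$$\mathcal I_{\boldsymbol\sigma}=\prod_{i=1}^5I_{\sigma_i}\times[0,\tfrac12],\qquad \mathcal J_{\boldsymbol\sigma}=\prod_{i=1}^5J_{\sigma_i}\times[0,1].$$
With maxima over live tuples and distances in the maximum norm, set
$$\begin{aligned}
f(v,\theta)&=\max_{\boldsymbol\sigma}\ \min\bigl\{[f_{\boldsymbol\sigma}(v,\theta)]_+,\ [1-33\operatorname{dist}(v,\mathcal J_{\boldsymbol\sigma})]_+\mathbf 1\bigr\},\\
\chi(v)&=\max_{\boldsymbol\sigma}\ [1-66\operatorname{dist}(v,\mathcal I_{\boldsymbol\sigma})]_+.
\end{aligned}$$
The map $f$ takes values in $[0,1]^6$. On $\mathcal J_{\boldsymbol\sigma}$, it equals $f_{\boldsymbol\sigma}$ truncated to that cube.

If the machine is immortal, encode the infinite run from Step 2, with the timer initially zero. This gives an orbit $v_{i+1}=f(v_i,\theta)$ in $[0,1]^6$ with $\chi(v_i)=1$ for all $i$.

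Conversely, suppose some orbit in $\mathbb R^6$ has $\chi(v_i)>0$ for all $i$. For $i\ge1$, the point $v_i$ lies in a live box $\mathcal J_{\boldsymbol\sigma}$ and has timer below one. Thus no truncation occurs from $i=1$ onward.

Decode any real number as a stack by repeatedly reading the symbol $\sigma$ of that stack's alphabet with $s\in J_\sigma$ and popping it. If no such symbol exists, complete the stack with zeros. This decoding commutes with every push, pop, and reload along the orbit, so the orbit decodes to an infinite run of the interpreter. Since the timer stays below one, the run contains a reload. By Step 2, the machine is immortal.

**Step 4: Homogeneity and clipping.** In the formulas for $f$ and $\chi$, replace $v$ by $\omega$ and $\theta$ by $h\theta$, and multiply every constant term by $h$. The resulting maps satisfy, for $h>0$,
$$f^\sharp(h,\omega)=hf(\omega/h,\theta),\qquad\chi^\sharp(h,\omega)=h\chi(\omega/h).$$
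For $(a,h,\omega)\in\mathbb R^8$, define
$$N_\theta(a,h,\omega)=\Bigl(4\bigl[\min\{a-\max\{h,\omega_1,\dots,\omega_6\},\ h,\ \chi^\sharp(h,\omega)\}\bigr]_+,\ \ 2[h]_+,\ \ 2[f^\sharp(h,\omega)]_+\Bigr).$$
The identities $\max\{\alpha,\alpha'\}=\alpha'+[\alpha-\alpha']_+$ and $\alpha=[\alpha]_+-[-\alpha]_+$ put $N_\theta$ in layered form with fixed depth and widths. The parameter enters only in the first layer, which forms $[\pm\theta_1h]_+$ and $[\pm\theta_2h]_+$.

Suppose the machine is immortal. The orbit from Step 3 gives the orbit $2^{i-1}(2,1,v_i)$ of $N_\theta$. Moreover, the first output vanishes whenever $a\le0$. Hence $N_\theta$ is doubling.

Suppose the machine is mortal. Let $r_i=(a_i,h_i,\omega^{(i)})$ satisfy $r_{i+1}=N_\theta(\min\{r_i,p_i\mathbf 1\})$, and assume $a_{i+1}>0$ for some $i$. Then the first entry of the clipped vector strictly exceeds all its other entries. That first entry is at most $p_i$, so none of the others was clipped. It follows that
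$$a_i>h_i>0,\qquad\chi(\omega^{(i)}/h_i)>0,\qquad\omega^{(i+1)}/h_{i+1}=f(\omega^{(i)}/h_i,\theta).$$
If $a_i$ were positive infinitely often, it would thus be positive for every $i$. Then $\omega^{(i)}/h_i$ would be an orbit of $f$ on which $\chi$ stays positive, contradicting Step 3. Hence $N_\theta$ is extinguishing. ∎
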